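# Selecting Exogenous Events in Linear Point Processes: A Log-Concavity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An event stream mixes endogenous events, triggered by earlier ones, with exogenous events produced by an outside source. We ask for which sources the exogenous events can be selected with Bayes-optimal accuracy in polynomial time when the endogenous parameters are unknown. We consider linear marked temporal point processes with nonnegative history-dependent features, a half-Gaussian prior, and a known source that restarts in each unit of time. The answer is governed by the log-concavity of polynomials built from the densities of the source. If they are log-concave, we attain the Bayes error to within any $\epsilon$ in polynomial time on every data set, given a density oracle and one feasible labeling. If they are not, and the source has finite mean and locally Lipschitz densities, then selection is hard *on data drawn from the model itself*. Assuming one-way functions, there are efficiently computable features for which every efficient selector makes $n^{1-\delta}$ avoidable mistakes on instances of size $n$. A Gamma-distributed exogenous rate is log-concave exactly when its shape is at least $1$. A Gamma renewal source is log-concave exactly when its shape lies in $[1,\,1+\log_2(2+\sqrt2)]$.

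## 1 Introduction

Marked temporal point processes (MTPPs) describe posts, infections and trades as events that excite later events. Some events have an outside cause, and the data do not say which. Labeling them requires knowledge of the endogenous dynamics, which must be learned from the same unlabeled stream.

Zhang, Iyer, Tendulkar, Aggarwal and De [1] address this circularity by maximizing a likelihood jointly over the parameters and the exogenous set. They prove worst-case NP-hardness, and they derive an approximation guarantee from $\alpha$-submodularity. Both results concern the value of their objective. Their experiments measure the accuracy of the labels, about which two questions remain. When can an efficient algorithm reach the best possible accuracy? When it cannot, is the obstacle confined to data that the model would almost never produce?

### 1.1 Our contributions

We answer both questions for linear MTPPs with general features and a half-Gaussian prior. The deciding property, which we call log-concavity, depends only on the exogenous source.

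**Hardness on typical data.** Take any source with finite mean and locally Lipschitz densities that violates log-concavity, however slightly. Assuming one-way functions, we construct features for which selection is hard even though the model is correct and the data are sampled from it (Theorem 2). The main step distills the violation into nearly perfect hidden bits at polynomial cost.

**Bayes-optimal selection for log-concave sources.** For every log-concave source and all features, we sample the joint posterior of parameters and labels in polynomial time, given a density oracle and a feasible labeling (Theorem 6). Thus, among the regular sources above with positive and efficiently computable densities, log-concavity is the exact boundary of tractability if one-way functions exist.

**Characterization of the sources.** We give a spectral test for positive densities and locate the boundary for standard models (Theorems 3–5). Submodularity of the exogenous log-density turns out to be neither necessary nor sufficient.

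## 2 Related work

**Modeling external effects.** With a Poisson source, the labels are independent given the parameters. This underlies stochastic declustering [2]. Renewal sources [3] and Cox sources [4] are fitted by EM or MCMC. Petrillo [5] determines when a stationary Hawkes process is also a Cox process, which is a question of identifiability. We know of no earlier classification of sources by computational complexity.

**Log-concave polynomials.** Our condition is Gurvits's strong log-concavity [6], applied to the complement of the exogenous set. The algorithm is assembled from existing tools: log-concave and Lorentzian polynomials [7, 8, 9], the scaled homogenization of Robinson, Sra and Jegelka [10], and continuous log-concave sampling [11]. Chen and Liu [12] recently gave an approximation scheme for subset convolutions of log-concave weights. Our main contribution is the converse, on typical data.

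**Hardness of Bayesian inference.** For latent Dirichlet allocation, Sontag and Roy [13] use log-concavity when the Dirichlet parameter is at least $1$, and prove worst-case hardness when it is very small. Gupta et al. [14] derive hardness of posterior sampling from one-way functions by designing the prior. Here the prior is log-concave and the source is prescribed, so neither can encode a computation. Our distillation is in the spirit of magic-state distillation [15]. Once the hidden bits exist, we use Beaver's multiplication triples [16] and Naor's commitment [17].

## 3 Problem formulation

### 3.1 Overview of the model

An event $e=(t,y)$ has a time $t\in[0,T)$ and a mark $y$ in a finite set. The horizon consists of $T$ unit *blocks*. A configuration is a finite set of events with distinct times.

**Exogenous events.** A *source* is a finite point process $\Xi$ on one open block. Its Janossy density $\pi(A)$ is the density of producing exactly the configuration $A$. Each block receives an independent copy of $\Xi$. For a set $S$ spread over the horizon, $\pi(S)$ denotes the product over blocks. The source is *regular* if $\mathbb E|\Xi|<\infty$ and $\pi$ is locally Lipschitz in the distinct event times.

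**Endogenous events.** These have conditional intensity
$$\lambda_\theta(e)=\theta^\top\kappa(e),\qquad \theta\in\mathbb R_+^d .$$
The feature $\kappa(e)\in\mathbb R_+^d$ is a known bounded function of $e$ and of the earlier unlabeled events. This covers multivariate Hawkes processes with known kernel shapes, and fixed history encoders followed by a learned nonnegative linear layer. Boundedness only serves to exclude explosion, and our algorithm does not use it.

The prior on $\theta$ is proportional to $e^{-\rho\|\theta\|^2}$, independently of the source, with $\rho>0$ a fixed rational. It corresponds to the $L_2$ regularizer in [1].

### 3.2 Problem setup

Let $H$ be the observed events, $S\subseteq H$ the exogenous ones, and $K=\int\kappa(e)\,de$. The density of the labeled data given $\theta$ is
$$\pi(S)\,e^{-\theta^\top K}\prod_{e\in H\setminus S}\theta^\top\kappa(e).\tag{1}$$
For a configuration $A$, define
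$$g_A(x)=\sum_{S\subseteq A}\pi(S)\prod_{e\in A\setminus S}x_e .\tag{2}$$
The likelihood of $H$ is $e^{-\theta^\top K}g_H(x)$ at $x_e=\theta^\top\kappa(e)$. Note that $\partial_e g_A=g_{A\setminus e}$.

**Definition 1.** The source, or its density $\pi$, is *log-concave* if every $g_A$ is either zero or log-concave on the positive orthant.

The property is preserved by products over blocks.

### 3.3 Problem statement

**Selecting exogenous events with unknown parameters.** Let $p_e=\Pr(e\in S\mid H)$, with $\theta$ integrated out. A selector sees $H$ and the features, and outputs $\hat S$. Its *regret* is its expected number of avoidable mistakes:
$$\operatorname{Reg}(H)=\mathbb E\big[\,|\hat S\triangle S|\;\big|\;H\big]-\sum_{e\in H}\min(p_e,1-p_e).$$

**Hardness analysis.** Our main result is proved in Appendix A.

**Theorem 2 (Hardness on typical data).** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $\delta>0$ and a regular source that is not log-concave. Then there are a nonconstant polynomial $n=n(\ell)$ and, for each $\ell$, a linear MTPP with this source such that:*

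1. *$d$, $T$ and $\mathbb E|H|$ are at most $n$. The features are piecewise constant and rational, and are computed from the history in polynomial time with polynomial advice.*
2. *If $\theta$ is drawn from the prior and $H$ from the model, then every randomized selector running in time $\operatorname{poly}(n,|H|)$, even with polynomial advice, satisfies $\mathbb E\operatorname{Reg}(H)\ge n^{1-\delta}$ for all large $\ell$.*

*Proof sketch.* Observing a configuration where log-concavity fails adds a convex term to the log-posterior along a segment. Many such observations would push a parameter to the two ends of the segment, but they occur together with exponentially small probability. We instead prepare many parameters separately and merge them in pairs. Each merge succeeds with constant probability and roughly doubles the convexity. After logarithmically many rounds we have parameters that are nearly binary and whose values the data do not reveal. Linear measurements then evaluate a cryptographic commitment on them. The committed bit decides the best label of a later event.

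## 4 Selection for log-concave sources

### 4.1 Characterization of log-concave sources

The results of this section are proved in Appendix B.

**Theorem 3 (Spectral test).** *Suppose $\pi>0$. For a configuration $A$, let $E^A$ have zero diagonal and off-diagonal entries*
$$E^A_{ij}=\frac{\pi(A)\,\pi(A\setminus\{i,j\})}{\pi(A\setminus i)\,\pi(A\setminus j)}-1 .$$
*The source is log-concave if and only if $\lambda_{\max}(E^A)\le1$ for every $A$.*

By comparison, submodularity of $\log\pi$ says that all these entries are nonpositive.

A nonnegative sequence $q$ is log-concave if its support is an interval and $q_j^2\ge q_{j-1}q_{j+1}$.

**Theorem 4 (Standard sources).**

1. *If $\pi$ and $q$ are log-concave, so is $q_{|S|}\pi(S)$. In particular, a budget $|S|\le k$ preserves log-concavity.*
2. *Determinantal sources, with $\pi(S)\propto\det L_S$ and $L$ positive semidefinite, are log-concave. So are Cox sources with rate $\xi^\top\varphi(e)$, where $\varphi\ge0$ and $\xi\ge0$ has a log-concave density.*
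3. *An unmarked source with a random number of independent uniform times is log-concave if and only if the law of that number is log-concave.*

Zhang et al. give the exogenous rate a Gamma distribution with shape $\alpha_\lambda$. If the rate is redrawn in each block, successive count probabilities have ratio proportional to $(j+\alpha_\lambda)/(j+1)$. This source is therefore log-concave exactly when $\alpha_\lambda\ge1$.

**Theorem 5 (Renewal sources).** *An unmarked renewal source, started at the beginning of the block, with Gamma gaps of shape $r$ is log-concave if and only if*
$$1\le r\le 1+\log_2(2+\sqrt2)\approx2.77 .$$

Both bursty and very regular sources thus fall on the hard side. For $r\ge3$, the function $\log\pi$ is submodular and Theorem 2 applies. For a Gamma rate with $\alpha_\lambda\ge1$, it is strictly supermodular and the following algorithm applies.

### 4.2 The algorithm

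**Algorithm 1.**

1. Run a Metropolis walk on a grid for the marginal posterior of $\theta$.
2. At each step, estimate the acceptance ratio from samples of $S$ given $\theta$. Obtain these samples by a down-up walk on a homogenization of $g_H$.
3. Sample $S$ at the final value of $\theta$.
4. Repeat steps 1–3 independently, and select the events that lie in more than half of the sampled sets.

**Theorem 6 (Bayes-optimal selection).** *Let $\pi$ be log-concave. Suppose we are given rational $\kappa(e)$ and $K$, an oracle for $\pi(S)$ to inverse-polynomial relative accuracy, and one $S_0\subseteq H$ for which (1) is positive at positive $\theta$. Then we can sample $(\theta,S)$ within total variation $\epsilon$ of the posterior, and select $\hat S$ with $\operatorname{Reg}(H)\le\epsilon$. The time is polynomial in $|H|$, $d$, $1/\epsilon$ and the bit lengths of the input and the oracle answers.*

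If $\pi>0$, one may take $S_0=H$. The theorem does not use the block structure, so by Theorem 4 it also allows a budget over the whole horizon.

## 5 Conclusion

Under the stated assumptions, one property of the source decides whether exogenous events can be selected optimally for all linear dynamics. When it fails, restricting attention to typical data does not help.

The hard features are specially constructed, and particular families such as exponential Hawkes kernels may be easier. The algorithm is polynomial, but we have not tried to make it practical. Trainable encoders and the logistic mark model of [1] lie outside our setting.

# Supplementary Material

## A Hardness analysis

Positive constants $c,C$ depend only on the source and $\rho$, and may change from line to line. A *controller* is a feature map that chooses the features of each block from the events of earlier blocks. A parameter is *fresh* if its feature has been zero so far.

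### A.1 Elementary blocks

Fix $A=\{e_1,\dots,e_\nu\}$ such that $g=g_A$ is nonzero and not log-concave. The Hessian of $\log g$ has a positive direction at some positive point. Hence there are positive rational vectors $a,b$ such that $u\mapsto\log g(ua+(1-u)b)$ has positive second derivative on $[0,1]$. Fix disjoint rational time intervals $I_j$ around the $e_j$, each carrying the mark of $e_j$.

**Gadget blocks.** A gadget block on parameters $(u,v)$ has endogenous intensity $a_ju+b_jv$ on $I_j$, and zero elsewhere. If it shows a configuration $A'$ near $A$, its likelihood is
$$g_{A'}(ua+vb)\,e^{-\bar au-\bar bv},\qquad \bar a=\sum_j a_j|I_j|,\quad \bar b=\sum_j b_j|I_j| .$$
Fix an integer $M$ so large that
$$\psi_0(u)=M\big[\log g(ua+(1-u)b)-\bar au-\bar b(1-u)\big]-\rho u^2-\rho(1-u)^2$$
satisfies $\psi_0''\ge2$ on $[0,1]$.

**Probe blocks.** Split a block into $J$ equal intervals. One of them, $W$, contains an exogenous event with probability at most $\mathbb E|\Xi|/J$. A probe with weights $\omega\ge0$ spreads endogenous intensity of total mass $\omega^\top\theta$ uniformly over $W$, with a fixed mark. We use probes in two ways.

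- To *measure* $\omega^\top\theta$, probe with $L\omega$ and divide the count in $W$ by $L$. If no exogenous event falls in $W$, this estimate is unbiased with variance $\omega^\top\theta/L$.
- To *tilt* a parameter $u$ by $t\ge0$, probe with mass $tu$ and accept if $W$ is empty. Acceptance multiplies the posterior by $e^{-tu}$.

### A.2 Distilling hidden bits

**Lemma 7.** *For every $B\ge1$ and $\eta\in(0,1)$ there is a controller with the following properties. Its number of parameters and blocks, its advice, and its total integrated features are $\operatorname{poly}(B,1/\eta)$, and it runs in polynomial time. It names $B$ disjoint pairs of parameters $(u_i,v_i)$ and computes rationals $o_i,s_i$ with*
$$0\le o_i\le\tfrac18,\qquad \tfrac78\le o_i+s_i\le1 .$$
*On an extended probability space there is a uniform $\beta\in\{0,1\}^B$, independent of all events so far, such that with probability at least $1-\eta$,*
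$$|u_i-(o_i+s_i\beta_i)|\le\eta,\qquad |v_i-(1-o_i-s_i\beta_i)|\le\eta\qquad\text{for all }i.\tag{3}$$

**Proof.** Increase $B$ so that it exceeds $1/\eta$ and a large constant. Put $\zeta=B^{-3}$. Let $m_*\in[\zeta^{-2},2\zeta^{-2}]$ be a power of two, and let $\tau=m_*^{-C_0}$ for a large integer constant $C_0$.

A *fault* is an exogenous event in $W$ during a probe, or a measurement error above $\tau/2$. We first describe runs without faults.

Let $\mathcal G$ consist of the events so far, the labels in probe blocks, and the *exact* values of all measured linear forms. The controller sees only the events, but we analyze the posterior given $\mathcal G$. Conditioning on an exact value restricts the density to a hyperplane, after which the corresponding probe carries no further information. Each operation is chosen from past data. By induction, groups of parameters that have never shared a block are independent given $\mathcal G$.

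*Step 1: cells.* Take fresh $u,v$, run $M$ gadget blocks, and measure $\sigma=u+v$. Accept if both of the following hold:

- each gadget block shows exactly $\nu$ events, one in each of fixed rational intervals of length $\tau$ around the $e_j$, with the correct marks;
- the estimate of $\sigma$ is within $\tau$ of $1$.

An accepted pair is a *cell*. Considering $u,v\in[0.4,0.6]$ with $|\sigma-1|\le\tau/2$ shows that acceptance has probability at least $c\tau^{\nu M+1}$.

In a cell, $|\sigma-1|\le2\tau$. Given $\mathcal G$, the variable $u$ ranges over $[0,\sigma]$, and $v=\sigma-u$. Because $\pi$ is locally Lipschitz, the unnormalized log-density $\psi$ of $u$ satisfies
$$|\psi-\psi_0|\le C\tau,\qquad 1\le\psi''\le C.\tag{4}$$

*Step 2: registers.* A *register of size $m$* is a group of $m$ cells whose posterior lies on a segment, parametrized affinely by $z\in[0,1]$. Its log-density $\Psi(z)$ is $\sum_i\psi_i(u_i(z))$ plus the linear terms from $O(m)$ tilts, each of size at most $C$. We require two invariants.

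- **(I1)** As $z$ runs over $[0,1]$, each $u_i$ moves from within $\frac1{10}-\frac1{20m}$ of one of the points $0,1$ to within that distance of the other.
- **(I2)** $|\Psi(0)-\Psi(1)|\le1$.

By (I1), each slope $|du_i/dz|$ lies in $[0.8,1.2]$. So (4) gives $0.64m\le\Psi''\le Cm$. Together with (I2), this yields
$$\Psi(z)\le\Psi(0)+1-0.32\,m\,z(1-z),\qquad |\Psi'|\le Cm .$$
Consequently $\int e^\Psi$ is of order $e^{\Psi(0)}/m$, and the density $f$ of $z$ obeys
$$f(z)\ge cm\ \text{ within }1/m\text{ of either endpoint},\qquad f(z)\le Cm\,e^{-cmz(1-z)}.\tag{5}$$

The two parameters of a cell have opposite slopes. Hence, if $|\Psi(0)-\Psi(1)|\le C$, tilting one of them by a bounded amount restores (I2). Since both parameters are at most $2$, this tilt is accepted with probability at least $c$. In particular, one tilt turns a cell into a register of size $1$.

The controller maintains estimates of the endpoints of each segment. We show in Step 4 that these estimates, and the resulting estimate of $\Psi$, have error at most $m_*^{-2}$. This suffices to choose the tilts.

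*Step 3: merging.* Take two registers of size $m<m_*$, with coordinates $z$ and $\tilde z$. Orient them so that their first parameters are $u=o+sz$ and $\tilde u=\tilde o+\tilde s\tilde z$, with $s,\tilde s>0$. Measure $u/s+\tilde u/\tilde s$, using the estimated slopes in place of the true ones, and subtract the estimated offsets. The result estimates $z+\tilde z$ with error $O(m_*^{-2})$. Accept if it is within $1/(100m)$ of $1$.

Acceptance occurs whenever $z\le1/(200m)$ and $\tilde z\ge1-1/(200m)$. By (5) and independence, its conditional probability is at least $c$.

After acceptance, $(z,\tilde z)$ lies on the intersection of the unit square with a line. This line has slope $-1+O(m_*^{-2})$, and $|z+\tilde z-1|\le1/(50m)$ along the intersection. Its endpoints are therefore within $1/(50m)$, in each coordinate, of $(0,1)$ and $(1,0)$. Each endpoint value of each $u_i$ moves by at most $1.2/(50m)<1/(40m)$. This proves (I1) for size $2m$.

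The new log-density is the sum of the two old ones. By (I2) and $|\Psi'|\le Cm$, its endpoint values differ by at most $C$. One bounded tilt restores (I2). Thus two registers of size $m$ give one of size $2m$ with conditional probability at least $c$, uniformly in $m$. Rejected parameters are never used again.

*Step 4: precision.* The endpoints of a cell are known within $C\tau$. In a merge, the controller intersects the unit square with the line on which $z+\tilde z$ equals its estimate. The endpoint error grows by at most a constant factor, so it is at most $Cm^C\tau$ at size $m$. By (4), using $\psi_0$ in place of each $\psi_i$ gives $\Psi$ within $Cm^{C+1}\tau$. Both errors are below $m_*^{-2}$ when $C_0$ is large. The digits of the constants in $\psi_0$ are part of the advice.

*Step 5: bits.* For a register of size $m_*$, define the bit $\mathbf 1\{z>1/2\}$. By (5), each of $[0,1/4]$ and $[3/4,1]$ has mass at least $c$. A bounded tilt can therefore move the odds of the bit to either side of $1$, and by continuity some bounded tilt makes it fair. The controller finds this tilt within $O(\zeta)$ by one-dimensional numerical integration. It is accepted with probability at least $c$.

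After this tilt, the bit has bias $O(\zeta)$ given $\mathcal G$. The upper bound in (5) still holds, so $z$ is within $\zeta$ of the bit except with probability $Ce^{-cm_*\zeta}\le\zeta$. The controller outputs the first cell, oriented as in Step 3. It takes $o_i$ and $o_i+s_i$ to be the estimated endpoint values of $u$, clipped to $[0,1]$.

Distinct registers are conditionally independent. Their $B$ bits can thus be coupled, with error $O(B\zeta)$, to a uniform vector independent of $\mathcal G$.

*Step 6: cost and faults.* Build the registers level by level. Given the past, each merge or tilt succeeds or causes a fault with probability at least $c$. Make each level a sufficiently large constant factor more numerous than the next, and use $C\tau^{-\nu M-1}$ attempts per required cell. By Chernoff bounds, we obtain $B$ bits or a fault except with probability $Ce^{-cB}$. There are $\log_2m_*$ levels, so the number of parameters and blocks is at most $CBm_*^C\tau^{-\nu M-1}$.

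This bound does not depend on $J$ or $L$, and all measurement weights are at most $2$. Markov's and Chebyshev's inequalities give polynomial values of $J$ and $L$ for which any fault has probability at most $\zeta$. On failed runs the controller clips its weights and outputs to the stated ranges. The total error probability is $O(B\zeta)+Ce^{-cB}\le\eta$. ∎

### A.3 Computing on hidden bits

**Lemma 8.** *Let $F$ be a Boolean circuit of size $\operatorname{poly}(\ell)$ with $\ell+1$ inputs. Suppose that $u_i=o_i+s_i\beta_i$ exactly, for a sufficiently large $B=\operatorname{poly}(\ell)$ and uniform $\beta$. Put $Y=F(\beta_1,\dots,\beta_{\ell+1})$. There is a polynomial-time controller, with $\operatorname{poly}(\ell)$ advice, blocks and total integrated features, for which the following hold uniformly in $(o_i,s_i)$.*

1. *$Y$ can be read from the new events with probability $1-o(1)$.*
2. *A polynomial-time simulator, given $Y$, $(o_i,s_i)$ and the exogenous events, produces the new events. Their joint law with $(\beta_1,\dots,\beta_{\ell+1})$ is correct up to total variation $o(1)$.*

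**Proof.** We build three operations.

*Sums.* For polynomially bounded integers $w_i\ge0$, measure $\sum w_iu_i/s_i$, subtract $\sum w_io_i/s_i$, and round. For polynomial $J$ and $L$, all such operations return $\sum w_i\beta_i$, with total failure probability $o(1)$. The law of the endogenous events in the probe depends on $\beta$ only through this integer. It therefore suffices to simulate the integers.

*Parities.* To reveal the parity of a sum $\Sigma$ of bits, reveal $\Sigma+2R$, where $R$ is the integer whose binary digits are $j$ unused bits. The result is within total variation $\Sigma/2^{j+1}$ of $(\Sigma\bmod2)+2R$. With $j=O(\log\ell)$, the total error over polynomially many operations is $o(1)$. It therefore suffices to simulate the parity.

*Triples.* Take four unused bits $p,q,r,t$, reveal $p+q+2r+t$, and accept if it equals $3$. Each $(p,q)$ has exactly one accepting $(r,t)$, and it satisfies $1-r=pq$. So acceptance has probability $1/4$ and leaves $(p,q)$ uniform. Polynomially many attempts give one triple per AND gate with probability $1-o(1)$. The outcomes are independent of the inputs.

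Write $F$ with XOR, NOT and AND gates. Represent each wire as an affine function over $\mathbb F_2$ of the hidden bits, with coefficients known to the controller. XOR and NOT need no probes. For an AND gate with inputs $X_1,X_2$, take a new triple and reveal $D_1=X_1\oplus p$ and $D_2=X_2\oplus q$. Then
$$X_1X_2=D_1D_2\oplus D_1q\oplus D_2p\oplus(1-r)$$
is again affine. Finally, reveal the output wires.

All the $D$'s are independent uniform bits, independent of the inputs. The simulator samples them and the triple attempts, and uses $Y$ for the outputs. ∎

### A.4 Proof of Theorem 2

By [18], one-way functions give a polynomial-time generator $G:\{0,1\}^\ell\to\{0,1\}^{3\ell}$ whose output is indistinguishable from uniform by polynomial-size circuits. By counting, some $w\in\{0,1\}^{3\ell}$ is not the XOR of two outputs of $G$. Following [17], put
$$Y=G(\beta_2,\dots,\beta_{\ell+1})\oplus\beta_1w .$$
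Then $Y$ determines $\beta_1$.

**The query block.** Monomials are log-concave, so $g$ has at least two terms. After reordering variables, $g=g^0+x_1g^1$, where $g^0,g^1$ are nonzero and do not involve $x_1$. Let $\gamma$ be a rational close to $g^0(\mathbf 1)/g^1(\mathbf 1)$. The query block has endogenous intensity $\gamma(3u_1+v_1/3)$ on $I_1$, intensity $u_1+v_1$ on the other $I_j$, and zero elsewhere.

Suppose the errors in (3) vanish. Then $3u_1+v_1/3$ lies in $[1/3,2/3]$ if $\beta_1=0$, and in $[8/3,3]$ if $\beta_1=1$. On configuration $A$, the event $e_1$ is exogenous with probability $g^0/g$. By continuity, there is a fixed neighborhood $U$ of $A$ with two properties.

- On $U$, the event in $I_1$ is exogenous with probability at least $0.55$ if $\beta_1=0$, and at most $0.45$ if $\beta_1=1$.
- On $U$, the density of the block is at least $c$ under both values of $\beta_1$.

Call "exogenous if and only if $\beta_1=0$" the *informed label* of that event.

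**The instance.** One *copy* runs Lemma 7, then Lemma 8, then the query block. The last two stages have total integrated features at most $Q=\operatorname{poly}(\ell)$, independently of $\eta$. Take $\eta=1/(\ell Q)$.

The *ideal copy* replaces the parameters, after the first stage, by their target values in (3). Poisson processes whose intensities have $L^1$ distance $\varepsilon$ can be coupled to agree with probability at least $1-\varepsilon$. Coupling block by block, the real and ideal labeled data agree with probability $1-o(1)$.

The instance consists of $R=\operatorname{poly}(\ell)$ consecutive copies on disjoint parameters. Each controller reads only its own copy, so the copies are independent.

**The selector often misses the informed label.** Fix an efficient selector and one copy, and make that copy ideal. Let $\mathcal D$ be the event that its query configuration lies in $U$ and the selector departs from the informed label. We claim that $\Pr(\mathcal D)\ge c$ for large $\ell$, uniformly over copies.

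Given $Z\in\{0,1\}^{3\ell}$, consider the following test.

1. Sample the other copies, the first stage, and the exogenous events of the second stage. Sample one query block for each value of $\beta_1$.
2. Draw a uniform $\beta_1$ and simulate the second stage from $Y=Z\oplus\beta_1w$.
3. Append the query block for $\beta_1$, run the selector, and report whether $\mathcal D$ occurs.

If $Z$ is the output of $G$ on a uniform seed, Lemmas 7 and 8 show that the test reports $\mathcal D$ with probability $\Pr(\mathcal D)+o(1)$.

If $Z$ is uniform, then $\beta_1$ is independent of everything the selector sees outside the query block. The two query densities both exceed $c$ on $U$. Any label is the uninformed one for one value of $\beta_1$, so the test reports $\mathcal D$ with probability at least $c\operatorname{vol}(U)/2$.

Abort the test if the number of events exceeds $\ell$ times a polynomial bound on its mean. This changes both probabilities by $o(1)$, and the selector then reads only polynomially many digits. The randomness in step 1 is independent of $Z$. By averaging, it can be fixed as advice without reducing the distinguishing advantage. The test is then a polynomial-size circuit, so the two probabilities differ by $o(1)$. The index of the copy can also be advice, which proves the claim.

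**Regret.** Consider an unbounded competitor that reads $Y$ in each copy and recovers $\beta_1$ by exhaustive search. It uses the informed label when the query configuration lies in $U$, and otherwise copies the selector.

On $\mathcal D$, the informed label saves at least $0.1$ expected mistakes. Only one label changes per copy, so coupling and decoding errors cost $o(1)$ per copy. The competitor thus saves at least $cR$ expected mistakes in the real instance. The Bayes rule does at least as well, and hence $\mathbb E\operatorname{Reg}(H)\ge cR$.

Let the polynomial $n_0\ge\ell$ bound the dimension, horizon and expected number of events of one copy. Take $R=n_0^{\lceil2/\delta\rceil}$ and $n=Rn_0$. Then $cR\ge n^{1-\delta}$ for large $\ell$. ∎

## B Proofs of the technical results in Section 4

We use four published results.

- **(F1)** A homogeneous polynomial of degree $N\ge2$ with nonnegative coefficients is completely log-concave if two conditions hold. Every nonzero derivative of order at most $N-2$ is indecomposable, meaning that it is not a sum of two nonzero polynomials in disjoint variables. Every derivative of order $N-2$ has a Hessian with at most one positive eigenvalue [7, Theorem 3.2 and Lemma 2.1].
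- **(F2)** For such polynomials, complete log-concavity is equivalent to that Hessian condition together with M-convex support. These are the *Lorentzian* polynomials. They and their derivatives are log-concave on the positive orthant. The class is closed under limits, nonnegative rescaling of variables, and polarization [8, Theorems 2.10, 2.25, 2.30 and Section 3.1].
- **(F3)** If a law on $N$-subsets has a log-concave generating polynomial, its down-up walk mixes within $\epsilon$ in $O(N\log(N/\epsilon))$ steps from any point of the support. A step deletes a uniform element and adds one with probability proportional to the resulting weight [9].
- **(F4)** Let $f$ be log-concave on a cube divided into $m^d$ equal subcubes, on each of which $\log f$ varies by at most $1$. The lazy Metropolis walk on their centers, with target proportional to $f$, mixes in $\operatorname{poly}(d,m,\log(1/\epsilon))$ steps [11].

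### B.1 Homogenization and the spectral test

The next lemma is a variant of the scaled homogenization in [10].

**Lemma 9.** *Let $g=\sum_{J\subseteq[n]}c_Jx^J$ with $c_J\ge0$. Suppose either that all derivatives $\partial^Jg$ are log-concave or zero, or that all $c_J>0$ and $\nabla^2\log\partial^Jg(0)\preceq0$ for all $J$. Then, for $N\ge\max(n,2)$,*
$$P_N(x,y)=\sum_Jc_Jx^J\frac{y^{N-|J|}}{(N-|J|)!}$$
*is Lorentzian.*

**Proof.** In the first case, replace $g(x)$ by $g(x+\varepsilon\mathbf1)$, and let $\varepsilon\to0$ at the end. In both cases the support is then closed under subsets, and $\nabla^2\log\partial^Jg(0)\preceq0$ whenever $c_J>0$.

Consider a nonzero derivative $\partial^J\partial_y^lP_N$ of degree $D\ge2$. Then $c_J>0$, and every variable $x_i$ that occurs also occurs in the term $x_iy^{D-1}$. So the derivative is indecomposable.

If $D=2$, the $yy$ entry of its Hessian is $c_J$. The Schur complement of this entry is $c_J\nabla^2\log\partial^Jg(0)\preceq0$. Thus the Hessian has exactly one positive eigenvalue, and (F1) applies. ∎

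We recover $g$ from the identity
$$\frac{N!}{N^N}P_N(x,N)=\sum_Jc_Jx^J\prod_{i=0}^{|J|-1}\Big(1-\frac iN\Big),\tag{6}$$
in which each product lies in $[1-n^2/N,\,1]$.

**Proof of Theorem 3.** Differentiation gives
$$\nabla^2\log g_A(0)=D(E^A-I)D,\qquad D=\operatorname{diag}\big(\pi(A\setminus i)/\pi(A)\big).$$
This proves necessity. Since $\partial^Jg_A=g_{A\setminus J}$, the spectral condition gives the second hypothesis of Lemma 9. Letting $N\to\infty$ in (6) proves sufficiency. ∎

### B.2 Standard sources

**Proof of Theorem 4.** (1) Only finitely many terms of $q$ matter for a given $A$. By taking limits, we may assume that $q$ is positive and log-concave on all integers. After a shift of index, the reweighting multiplies the coefficient of $y^l$ in $P_N$ by $q_l$. The support is unchanged.

Let $Q$ be the Hessian of a quadratic derivative that involves $l$ differentiations in $y$. It becomes
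$$q_l\,D\,(Q-t\,\mathbf e_y\mathbf e_y^\top)\,D,\qquad D=\operatorname{diag}\Big(I,\frac{q_{l+1}}{q_l}\Big),\quad t=Q_{yy}\Big(1-\frac{q_lq_{l+2}}{q_{l+1}^2}\Big)\ge0 .$$
This matrix has at most one positive eigenvalue. Apply (F2) and (6).

(2) For a determinantal source, $g_A(x)\propto\det(L_A+\operatorname{diag}x)$, which is log-concave. For a Cox source,
$$g_A(x)=\mathbb E\Big[e^{-\xi^\top\int\varphi}\prod_{e\in A}\big(x_e+\xi^\top\varphi(e)\big)\Big].$$
This is a marginal of a log-concave function of $(x,\xi)$, so it is log-concave by Prékopa's theorem.

(3) If the count has law $p$, then $\pi(S)=|S|!\,p_{|S|}$. The weight $|S|!$ gives $g_A(x)=\int_0^\infty e^{-\mu}\prod_e(x_e+\mu)\,d\mu$, which is log-concave as in (2). Sufficiency follows from (1).

Conversely, for $|A|=m$,
$$g_A(z\mathbf1)=m!\,\big(p_m+p_{m-1}z+p_{m-2}z^2/2+\cdots\big).$$
Suppose $p_m>0$. Log-concavity at $0$ gives $p_{m-1}^2\ge p_mp_{m-2}$. If also $p_{m-1}=0$, the logarithm is concave and nondecreasing with zero initial slope. It is then constant, so all lower $p_j$ vanish. Hence the support is an interval. ∎

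### B.3 Renewal sources

**Lemma 10.** *Let $s=\log_2(2+\sqrt2)\in(1,2)$ and $\phi(x)=1-(1-x)^s$. For $x,y\in[0,1]$,*
$$\phi(xy)\le\phi(x)\phi(y),\qquad \phi(x)^2+\phi(1-x)^2\le1 .$$

**Proof.** With $z=1/(1-x)$, we have $\phi(x)/(x\phi'(x))=(z^s-1)/(s(z-1))$, which increases in $x$. So $t\mapsto\log\phi(e^{-t})$ is concave. It vanishes at $0$ and is therefore subadditive. This is the first inequality.

Let $\Phi(x)=\phi(x)^2+\phi(1-x)^2$. The choice of $s$ gives $\Phi(0)=\Phi(1/2)=1$. Put $h(x)=x^{s-1}(1-x^s)$ and $\chi(x)=\log h(x)-\log h(1-x)$. Then $\Phi'$ has the sign of $-\chi$, and
$$x(1-x)\chi'(x)=s-1-s\,[\,j(x)+j(1-x)\,],\qquad j(x)=\frac{1-x}{1-x^s}-(1-x).$$
The function $(1-x^s)/(1-x)=s\int_0^1(1-t+tx)^{s-1}dt$ is positive and concave, so $j$ is convex. Hence $x(1-x)\chi'(x)$ is concave and symmetric about $1/2$, and so is nondecreasing on $(0,1/2]$.

It follows that $\chi$ first decreases and then increases on that interval, where either part may be empty. Since $\chi(1/2)=0$, it is first nonnegative and then nonpositive. So $\Phi$ attains its maximum on $[0,1/2]$ at an endpoint. Symmetry completes the proof. ∎

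**Proof of Theorem 5.** Let $f$ be the gap density and $\bar F$ its survival function. For times $t_1<\dots<t_m$, put $t_0=0$ and $\Delta_i=t_i-t_{i-1}$. Then $\pi(A)=\bar F(1-t_m)\prod_if(\Delta_i)$, so $E^A$ is tridiagonal. With $u_i=\Delta_i/(\Delta_i+\Delta_{i+1})$, for $i\le m-2$ we have
$$1+E^A_{i,i+1}=\frac{f(\Delta_{i+1})\,f(\Delta_i+\Delta_{i+1}+\Delta_{i+2})}{f(\Delta_i+\Delta_{i+1})\,f(\Delta_{i+1}+\Delta_{i+2})}=\big(1-u_i(1-u_{i+1})\big)^{r-1}.\tag{7}$$
For $i=m-1$, the left side is an average of this expression over $\Delta_{m+1}>1-t_m$, with weights $f(\Delta_m+\Delta_{m+1})$. So (7) also holds there for some $\Delta_{m+1}>0$.

If $1\le r\le1+s$, then Lemma 10 gives $|E^A_{i,i+1}|\le\phi(u_i)\phi(1-u_{i+1})$. For every vector $w$, therefore,
$$w^\top E^Aw\le\sum_{i<m}\big[\phi(u_i)^2w_i^2+\phi(1-u_{i+1})^2w_{i+1}^2\big]\le\|w\|^2 .$$
Theorem 3 shows that the source is log-concave.

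For the converse take $m=4$. The ratios $u_1,u_2,u_3\in(0,1)$ can then be chosen freely. If $r<1$, letting $u_1\to1$ and $u_2\to0$ makes $E^A_{12}$ unbounded. If $r>1+s$, let $(u_1,u_2,u_3)\to(1,\frac12,0)$. The top eigenvalue of the leading $3\times3$ submatrix tends to $\sqrt2\,(1-2^{1-r})>1$. In both cases the spectral test fails. ∎

### B.4 Guarantee of Algorithm 1

**Proof of Theorem 6.** Write $n=|H|$. We obtain errors $O(\epsilon)$, which suffices after rescaling $\epsilon$.

*Labels given parameters.* Fix $\theta>0$ and put $x_e=\theta^\top\kappa(e)$. Apply Lemma 9 to $g_H$, polarize $y$ into $N$ variables, and rescale the variables. By (F2), the weights
$$\frac{\pi(H\setminus J)\,x^J\,N^{|V|}}{|V|!\,\binom N{|V|}},\qquad J\subseteq H,\quad V\subseteq[N],\quad |J|+|V|=N,$$
have a log-concave generating polynomial. The set $S_0$ provides a starting state, so (F3) samples from them in polynomial time. Each step uses polynomially many weights. Sufficiently accurate oracle answers change the total variation by at most $\epsilon$, by a stepwise coupling.

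For $N\ge\max(2,n^2/\epsilon)$, identity (6) shows that $H\setminus J$ is within $O(\epsilon)$ of the law of $S$ given $\theta$ and $H$.

*A box for the parameters.* The marginal posterior of $\theta$ is proportional to
$$f(\theta)=P(\theta)\,e^{-\theta^\top K-\rho\|\theta\|^2},\qquad P(\theta)=g_H\big((\theta^\top\kappa(e))_e\big).$$
It is log-concave. The polynomial $P$ is nonzero, has nonnegative coefficients, and has degree at most $n$.

Set $\vartheta_v=(1+K_v)\theta_v$. Expanding $P$ writes the posterior as a mixture of product laws. Their factors are proportional to $\vartheta^je^{-a\vartheta-b\vartheta^2}$, where $0\le j\le n$, $a=K_v/(1+K_v)$ and $b=\rho/(1+K_v)^2$.

Such a factor stochastically dominates the one with $j=0$, whose density is at most $C$. Integration by parts gives $a\,\mathbb E\vartheta+2b\,\mathbb E\vartheta^2=j+1$. Since $a\ge1/2$ or $b\ge\rho/4$, we get $\mathbb E\vartheta\le C(n+1)$. Hence the box $[\gamma,1/\gamma]^d$, with $\gamma=\epsilon/(d(n+1))$, carries all but $O(\epsilon)$ of the mass.

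*Sampling the parameters.* On this box, $0\le\partial_{\vartheta_v}\log P\le n/\gamma$. So all partial derivatives of $\log f$ are bounded by $\Lambda=C(n+1)/\gamma$. Divide the box into equal subcubes of side at most $\epsilon/(d\Lambda)$, with polynomially many along each axis. By (F4), the Metropolis walk mixes in polynomial time.

For neighboring centers $\theta,\theta'$,
$$\frac{P(\theta')}{P(\theta)}=\mathbb E\Big[\prod_{e\in H\setminus S}\frac{\theta'^\top\kappa(e)}{\theta^\top\kappa(e)}\;\Big|\;\theta,H\Big].$$
The product lies in $[e^{-1},e]$. The label sampler therefore estimates this ratio to any inverse-polynomial accuracy in polynomial time. A stepwise coupling keeps the implemented walk within $\epsilon$ of the exact one.

Output $\theta$ uniformly from the final subcube, and sample $S$ at its center. Within a subcube, the posterior weight of each labeling varies by a factor $e^{O(\epsilon)}$. So the pair is within $O(\epsilon)$ of the joint posterior.

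*Selection.* Run this sampler independently with accuracy $\epsilon/(4n)$. Polynomially many runs give estimates with $\mathbb E|\hat p_e-p_e|\le\epsilon/(2n)$. Thresholding at $1/2$ incurs regret at most $2\sum_e\mathbb E|\hat p_e-p_e|\le\epsilon$. ∎
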